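\documentclass[DIV12]{scrartcl}
\usepackage{microtype,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\tw}{\mathsf{tw}}
\newcommand{\mtw}{\mathsf{mtw}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ucqneq}{$\mathrm{UCQ}^{\neq}$}
\DeclareMathOperator{\dom}{dom}
\renewcommand{\phi}{\varphi}

\title{The Treewidth That a Query Sees:\\
A Dichotomy for Self-Join-Free Queries on Blow-Ups of Constructible Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probability evaluation on tuple-independent databases is tractable when the
query is safe, and also when the instance has bounded treewidth. Amarilli,
Bourhis and Senellart asked whether a query-dependent unfolding of the instance
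could give one condition covering both cases. We give such a condition for every
self-join-free conjunctive query~$q$, in any arity, and prove a converse.

The \emph{$q$-treewidth} of an instance is its treewidth after undoing the joins
that $q$ does not use. If it is bounded on a family, then evaluation is in
polynomial time on the family and on its \emph{$c$-fold blow-ups}, where each
element is replaced by $c$ copies, for every fixed~$c$. If the family has
efficiently constructible instances of arbitrarily large $q$-treewidth, then
evaluation is \#P-hard on its $c$-fold blow-ups, for some $c$ depending only
on~$q$. We show that the blow-up cannot be omitted.

On families of bounded degree, we prove a dichotomy without blow-ups, under the
analogous constructibility assumption, for every connected union of conjunctive
queries with disequalities. On arity-2 signatures, it follows that the connected
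\emph{intricate} queries of this language are \#P-hard on all constructible
unbounded-treewidth families. All hardness results use zero-error randomized
reductions.
\end{abstract}

\section{Introduction}

A tuple-independent database gives each fact an independent probability of being
present. \emph{Probability evaluation} asks for the probability that a fixed
Boolean query holds. It is \#P-hard already for
$\exists xy\,R(x)\land S(x,y)\land T(y)$~\cite{DS07}.

Two theories explain when this problem is tractable. The first classifies
\emph{queries}: a union of conjunctive queries is either \emph{safe}, and then
tractable on all instances, or \#P-hard~\cite{DS07,DS12}. The second classifies
\emph{instances}: every monadic second-order query is tractable on families of
bounded treewidth~\cite{ABS15}. Amarilli, Bourhis and Senellart~\cite{ABS16}
proved a converse on arity-2 signatures: one first-order query is hard on every
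constructible family of unbounded treewidth.

Each theory takes the worst case over the other input. Neither says what happens
to a given unsafe query on a given family of large treewidth. The authors
of~\cite{ABS16} end by stating their main hope: that \emph{unfolding} the
instance, that is, splitting its elements without changing the lineage, could
yield a joint tractability condition. This leads to three questions:
\begin{itemize}
\item First, is there an efficiently computable unfolding whose treewidth
  accounts for both safe queries and treelike instances?
\item Second, is the resulting condition necessary? This calls for a hardness
  proof in which we choose neither the query nor the family.
\item Third, which queries are hard on \emph{every} constructible
  unbounded-treewidth family? In~\cite{ABS16}, such a classification is given
  for OBDD size, but not for computational complexity.
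\end{itemize}

\paragraph*{Contributions}
Our \emph{main result} (Theorem~\ref{thm:main}) addresses the first two questions
for all self-join-free conjunctive queries, on signatures of any arity. We
define the $q$-treewidth of an instance as the treewidth of a canonical
unfolding. Bounded $q$-treewidth implies tractability, even after each element
is replaced by a constant number of copies. Conversely, on \emph{any} family
where large $q$-treewidth can be efficiently constructed, the query $q$ itself is
\#P-hard after such a blow-up.

The blow-up is needed: a path query with four atoms is tractable on a
constructible family of unbounded $q$-treewidth (Proposition~\ref{prp:needed}).
Safety and bounded treewidth both survive blow-ups. Our theorem shows that, among
tractability conditions with this invariance, bounded $q$-treewidth is the most
general, up to constructibility and assuming that \#P is intractable.

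Our \emph{second result} (Theorem~\ref{thm:degree}) needs no blow-up and allows
self-joins, unions and disequalities, provided that the query is connected and
the instances have bounded degree. It comes from a hardness theorem for
arbitrary monotone formulae of bounded degree and term size, which is also the
last step in the proof of the main result. It answers the third question for
connected unions of conjunctive queries with disequalities in arity~2: the
universally hard queries are the \emph{intricate} queries of~\cite{ABS16}
(Corollary~\ref{cor:meta}).

Last, Section~\ref{sec:safe} shows that bounded $q$-treewidth covers the treelike
instances and the safe self-join-free queries.

\paragraph*{Related work}
The closest hardness results concern particular queries on graphs. Besides the
query of~\cite{ABS16}, Amarilli and Monet~\cite{AM22} showed that weighted
counting of matchings and of edge covers is hard on every constructible
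unbounded-treewidth graph family. From these works we take the use of polynomial
grid minors~\cite{CC16}, and the idea of choosing probabilities to compensate for
subdivisions. Corollary~\ref{cor:meta} extends the result on matchings to all
connected intricate queries.

More is known about lineage representations. The queries with small OBDDs or
structured d-DNNFs on all instances are characterized in~\cite{JS13,BS17}. For
monotone formulae of bounded degree and term size, treewidth determines the size
of structured d-DNNFs~\cite{ACMS20}. Such size bounds do not imply computational
hardness. Read-once lineages~\cite{SDG10,RPT11} give a sufficient condition that
depends on both the query and the instance. Query-specific decompositions were
proposed as a research direction in~\cite{AMM16}.

Our proofs borrow Korhonen's method of contracting balls~\cite{Kor23}, the
restricted dualities of Ne\v{s}et\v{r}il and Ossona de Mendez~\cite{NOM08}, and
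gadgets in the style of Holant problems~\cite{CLX11}. We indicate below where
each is used.

\section{Preliminaries}

\paragraph*{Instances}
An \emph{instance} $I$ is a finite set of facts over a fixed signature, whose
maximal arity we write~$r$. Its \emph{Gaifman graph} joins two elements of
$\dom(I)$ when they occur in a common fact, and $\tw(I)$ is the treewidth of this
graph. The \emph{degree} of $I$ is the largest number of facts containing one
element. We write $[c]=\{1,\dots,c\}$.

\paragraph*{Queries}
Queries are Boolean and have no constants. A \ucqneq{} is a union of conjunctive
queries (CQs) that may contain disequalities. It is \emph{connected} if, in each
disjunct, the relational atoms are connected through shared variables. A
\emph{minimal match} is an inclusion-minimal subinstance satisfying the query.

A CQ is \emph{self-join-free} if its atoms have distinct relation symbols. For
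such a query, homomorphisms to $I$ correspond bijectively to minimal matches, and
we call both \emph{matches}.

\paragraph*{Lineages}
The \emph{lineage} of a \ucqneq{} on $I$ is the monotone DNF whose variables are
the facts of~$I$ and whose terms are the minimal matches. All our DNFs are
monotone and \emph{minimized}: no term contains another. A \emph{restriction}
fixes some variables to $0$ or $1$ and minimizes the result.

The \emph{graph} of a DNF joins two variables when they share a term. Treewidth
and connectivity in a DNF refer to this graph. A DNF is \emph{$\Delta$-bounded}
if each term has at most $\Delta$ variables and each variable occurs in at most
$\Delta$ terms.

\paragraph*{Graphs}
A \emph{subdivision} of a graph replaces its edges by internally disjoint paths.
A \emph{wall} is a square hexagonal grid. It is planar, its vertices have degree
$2$ or~$3$, and a wall with $n$ vertices has a grid minor of side
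$\Omega(\sqrt n)$. All randomized algorithms below have zero error and run in
expected polynomial time.

\begin{theorem}[{\cite{CC16}, see \cite[Theorem~2.1]{AM22}}]\label{thm:grid}
There are a constant $d_0$ and a randomized algorithm which, given a planar graph
$G$ of maximal degree~$3$ and a graph of treewidth at least $|V(G)|^{d_0}$, finds
a subdivision of $G$ as a subgraph of the latter.
\end{theorem}

\section{Problem Statement}\label{sec:problem}

The \emph{probability evaluation problem} for a fixed query $q$ on a family $\I$
takes an instance $I\in\I$ and a rational probability for each fact. It asks for
the probability that $q$ holds when facts are kept independently. It is in
polynomial time when the instances have bounded treewidth~\cite{ABS15}, and also
when the lineages do (see~\cite{ACMS20}). Throughout, \emph{\#P-hard} refers to
zero-error randomized Turing reductions.

\begin{definition}
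Let $q$ be a self-join-free CQ. A \emph{position} of $I$ is a fact together with
one of its argument places. Consider the least equivalence relation that relates
two positions whenever some match sends two occurrences of one variable to them.
The \emph{$q$-unfolding} $U_q(I)$ is obtained by writing in each position its
equivalence class. The \emph{$q$-treewidth} of $I$ is $\tw_q(I)=\tw(U_q(I))$.
\end{definition}

The $q$-unfolding can be computed in polynomial time. Equivalent positions carry
the same element of~$I$, so $U_q(I)$ maps homomorphically to $I$, bijectively on
facts. Every match in $I$ lifts to $U_q(I)$ by construction. Hence the two
instances have the same lineage.

\begin{definition}
The \emph{$c$-fold blow-up} $I^{(c)}$ consists of the facts
$R((a_1,i_1),\dots,(a_s,i_s))$ for $R(a_1,\dots,a_s)\in I$ and
$i_1,\dots,i_s\in[c]$. We write $\I^{(c)}=\{I^{(c)} : I\in\I\}$.
\end{definition}

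As in~\cite{ABS16}, a reduction must be able to find instances of large width.

\begin{definition}
For a parameter $\mathsf{w}$ of instances, a family $\I$ has \emph{constructibly
unbounded}~$\mathsf{w}$ if, given $n$ in unary, we can compute in polynomial time
some $I\in\I$ with $\mathsf{w}(I)\geq n$.
\end{definition}

Our \emph{main result} is the following.

\begin{theorem}\label{thm:main}
For every self-join-free CQ $q$, there is a constant $c_q$ such that, for every
family $\I$ of instances:
\begin{itemize}
\item If $\tw_q$ is bounded on $\I$, then for every fixed $c\geq1$, probability
  evaluation for $q$ on $\I^{(c)}$ is in polynomial time.
\item If $\I$ has constructibly unbounded $\tw_q$, then for every $c\geq c_q$,
  probability evaluation for $q$ on $\I^{(c)}$ is \#P-hard.
\end{itemize}
\end{theorem}

The first part is immediate. A match in a blow-up is a match in the original
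instance together with a choice of copy for each variable. So $I^{(c)}$ has the
same lineage as $U_q(I)^{(c)}$, whose treewidth is less than $c(\tw_q(I)+1)$.

The second part has two steps. Section~\ref{sec:degree} shows that every bounded
DNF of large treewidth is hard. Section~\ref{sec:sjf} finds such a DNF as a
restriction of the lineage on a blow-up.

\section{Bounded-Degree Instances}\label{sec:degree}

Write $\mtw_q(I)$ for the treewidth of the lineage of $q$ on $I$, that is, of the
graph joining the facts that share a minimal match. This section proves our
second dichotomy.

\begin{theorem}\label{thm:degree}
Let $q$ be a connected \ucqneq{} and let $\I$ be a family of bounded degree.
\begin{itemize}
\item If $\mtw_q$ is bounded on $\I$, then probability evaluation for $q$ on $\I$
  is in polynomial time.
\item If $\I$ has constructibly unbounded $\mtw_q$, then it is \#P-hard.
\end{itemize}
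\end{theorem}

The first part was recalled in Section~\ref{sec:problem}. For the second, minimal
matches are connected and of bounded size, so the lineages are $\Delta$-bounded
for some constant~$\Delta$. Counting the vertex covers of planar 3-regular graphs
is \#P-hard~\cite{XZZ07}. It therefore suffices to prove:

\begin{theorem}\label{thm:dnf}
For every $\Delta$, there are a constant $d$ and a randomized algorithm which,
given a planar 3-regular graph $G_0$ and a $\Delta$-bounded DNF $\phi$ of
treewidth at least $|V(G_0)|^d$, counts the vertex covers of $G_0$ using an
oracle for the probability of $\phi$ under rational product distributions.
\end{theorem}

Fix $\Delta$. Let $G$ be obtained from $G_0$ by replacing each vertex by a
triangle, so that $G$ is again planar and 3-regular.

\subsection{Extracting an Isolated Subdivision}

Let $L$ be the graph on the terms of $\phi$ that joins two terms when they meet.
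It has bounded degree. Replacing each term by its variables in a tree
decomposition shows that $\tw(\phi)+1\leq\Delta(\tw(L)+1)$, so $L$ contains a
subdivision of~$G$. However, we can delete only variables, not individual terms.
The variables of the subdivision may contain further terms, and we must ensure
that these do not connect distant parts of it.

\begin{lemma}\label{lem:extract}
There is a constant $\rho$ such that, if $d$ is large enough, a randomized
algorithm finds in $L$ a subdivision $H$ of $G$ in which each edge of $G$ becomes
a path of length at least $500\rho$, and which has the following property:
\begin{itemize}
\item[$(\star)$] If all variables of a term $E$ occur in terms of $H$, then the
  terms of $H$ that meet $E$ are pairwise at distance at most $\rho$ in~$H$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $R=6\Delta+8$, let $\beta$ be a constant bounding the size of balls of
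radius~$R$ in~$L$, and let $\rho=2\beta+2$. Color $L$ with a bounded number of
colors so that terms of equal color are at distance more than $2R+1$.

Following~\cite{Kor23}, we pass to smaller induced subgraphs in rounds. A
\emph{round} for a color takes, in the current graph, the balls of radius $R$
around the terms of this color. We contract these balls, which divides the
treewidth by at most a constant, and find a subdivided wall by
Theorem~\ref{thm:grid}. In each ball, the wall attaches to at most three terms,
the \emph{terminals}, which are at distance $R$ from the center. We then delete
terms inside the balls, keeping the terminals of each ball connected within it.
The wall remains a minor, so a bounded number of rounds loses only a polynomial
in the treewidth.

\emph{First pass.} We perform one round per color. In a ball, the \emph{level} of
a term is its distance to the center at the start of the round. A variable is
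\emph{inner} if it occurs at some level at most $R-2$ but at no level at
most~$2$. Its terms then lie in the ball and are not terminals. We set inner
variables to~$0$, deleting their terms, as long as we can do so while keeping
every terminal connected to the center within the ball.

A \emph{crossing} is a path from level $3$ to level $R-2$ that stays between
these levels. We claim that no four pairwise variable-disjoint crossings remain.
Suppose that they do. From each terminal, walk toward the center until the first
term that meets one of the four crossings, if there is one. Continue along that
crossing, and then through the levels at most~$2$, which are intact. Some
crossing $P$ is followed by none of these routes, so the routes contain at most
$3\Delta$ inner variables of~$P$. But $P$ has terms at levels $4,6,\dots,R-2$,
which are disjoint and consist of inner variables. There are more than $3\Delta$
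of them, so we could have set another variable to~$0$, a contradiction.

\emph{Second pass.} We again perform one round per color, now keeping in each
ball a minimal connected set of terms containing the terminals. Such a set has at
most three non-cut vertices. If nonempty, it therefore induces a path, a
subdivided claw, or a triangle with at most one pendant path at each vertex. Each
surviving term has been the center of a ball. Hence the final graph has maximal
degree at most~$3$, and adjacent vertices of degree~$3$ lie in a common triangle.

We find $H$ in the final graph by Theorem~\ref{thm:grid}, applied to a
sufficiently subdivided copy of~$G$. If two vertices of $H$ are adjacent in $L$
but not in~$H$, then both have degree~$3$ in the final graph, and the other two
edges of their triangle belong to~$H$. Thus terms at distance more than~$2$ in
$H$ are disjoint.

Now let $E$ be as in $(\star)$. It survived the first pass, so it was the center
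of a ball in that pass. Suppose that $x,y\in V(H)$ meet $E$ and are at distance
more than $\rho$ in~$H$. From each of $x$ and $y$, follow $H$ for $\beta$ steps
in two directions. These four paths start at level at most~$1$ and leave the
ball. So each contains a crossing, which avoids the first two vertices of the
path. By the choice of $\rho$ and the girth of $H$, the four crossings are
pairwise at distance more than~$2$ in~$H$. They are thus variable-disjoint,
contradicting the claim.
\end{proof}

\subsection{From the Formula to a Network}

Give each variable $x$ two weights $w_x(0)$ and $w_x(1)$, and weigh valuations
multiplicatively. Let $Z(\psi)$ be the total weight of the valuations that
\emph{falsify} a DNF~$\psi$. For positive rational weights, the oracle computes
$Z$ for every restriction of~$\phi$. The next lemma is a standard test for
factoring multilinear polynomials (see~\cite{SV10}).

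\begin{lemma}\label{lem:det}
Let $a\neq b$ be connected in a DNF $\psi$. Give each other variable $x$ the
weights $(1,\lambda_x)$, and let $Z_{ij}$ be the value of $Z$ after fixing $a=i$
and $b=j$. Then the polynomial $Z_{00}Z_{11}-Z_{01}Z_{10}$ is nonzero.
\end{lemma}

\begin{proof}
Otherwise, weighing $a$ and $b$ in the same way, we have
$Z(\psi)Z_{00}=(Z_{00}+\lambda_aZ_{10})(Z_{00}+\lambda_bZ_{01})$. So no
irreducible factor of $Z(\psi)$ involves both $\lambda_a$ and~$\lambda_b$. As
$Z(\psi)$ is multilinear, its factors have disjoint variables. The falsifying
valuations then form a product across a partition separating $a$ from~$b$. No
minimal satisfying set crosses this partition, a contradiction.
\end{proof}

Call a function of several bits \emph{indecomposable} if it is not the product of
a function of one bit and a function of the others. For two bits, this means that
its matrix is invertible.

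\begin{lemma}\label{lem:network}
Given $H$, we can compute a restriction $\psi$ of $\phi$, a sequence of at least
$21$ variables called \emph{switches} along each edge of $G$, and positive
integer weights for the other variables, such that for all weights of the
switches,
\[
  Z(\psi)=\sum_{\alpha}\ \prod_{a}w_a(\alpha_a)\ \prod_{K}J_K(\alpha|_K).
\]
Here $a$ ranges over the switches and $\alpha$ over their valuations. The
\emph{cells} $K$ are the pairs of consecutive switches on an edge and the triples
of switches nearest to a vertex of~$G$. The functions $J_K$ are positive,
integer-valued and indecomposable, and come from a finite set depending only
on~$\Delta$.
\end{lemma}

\begin{proof}
Set to $0$ the variables occurring in no term of $H$, so that $(\star)$ applies
to all remaining terms. Distances are taken in~$H$. On each subdivided edge,
choose \emph{sites} that divide it into paths of lengths between $10\rho$ and
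$20\rho$. For a site~$s$, let $X_s$ be the set of variables of the terms of $H$
within distance $\rho$ of~$s$. Let $\phi_s$ consist of the terms whose variables
all occur in terms of $H$ within distance $4\rho$ of~$s$.

Call a term of $H$ \emph{stable} if it is at distance more than $2\rho$ from all
sites. The stable terms form connected components of bounded size in~$H$, each
bordered by two or three sites. By~$(\star)$:
\begin{itemize}
\item Distinct components have disjoint variables, and so do distinct
  formulae~$\phi_s$.
\item Each term belongs to some $\phi_s$ or has all its variables in one
  component.
\item A term meeting $X_s$ belongs to $\phi_s$ and meets no stable term. Thus
  fixing variables of $X_s$ leaves the stable terms minimal, unless the formula
  becomes the constant~$1$.
\end{itemize}
The stable terms within distance $4\rho$ of $s$ form two connected groups, left
and right. By~$(\star)$, they contain every variable that $\phi_s$ shares with a
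stable term.

These groups are connected to each other in $\phi_s$. Fix variables of $X_s$, to
$0$ or to~$1$, as long as we can do so while preserving this connection. Doing
this at all sites defines~$\psi$. By~$(\star)$, a path between the two groups
passes through a free variable $a_s\in X_s$, which we take as the switch at~$s$.
It shares a term with another variable, so neither of its values makes the
formula the constant~$1$. By maximality, \emph{both} values disconnect the two
groups.

Given the value of $a_s$, assign the free variables of $\phi_s$ that are
connected to the left group to the left component, and the others to the right
component. Given~$\alpha$, the formula $\psi$ thus becomes a disjunction of
formulae on disjoint variables, one for each component. Each depends only on the
values of the switches bordering its component, which form a cell~$K$. Let
$J_K(\alpha|_K)$ be the value of $Z$ on this formula. This gives the stated
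identity. For positive weights, $J_K$ is positive, because the all-zero valuation
is falsifying.

It remains to choose the weights. For a cell $K$, let $\psi_K$ consist of the
terms inside its component and the restricted formulae $\phi_s$ at its sites. The
switches of $K$ are connected in~$\psi_K$. As a function of their values,
$Z(\psi_K)$ equals $J_K$ times one positive unary factor per switch, which
accounts for the far side of~$\phi_s$. Apply Lemma~\ref{lem:det} to each pair of
switches in~$\psi_K$. Whenever the resulting polynomials are nonzero at the
chosen weights, $J_K$ is indecomposable.

These polynomials have bounded size and degree, and each variable occurs in
boundedly many. So we can substitute bounded positive integers for the variables
one at a time while keeping all of them nonzero; the values given to switches are
then discarded. Only finitely many functions $J_K$ can arise.
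\end{proof}

\subsection{Programming the Network}

Along an edge of $G$, the switches and binary cells contribute a matrix product
$D_0T_1D_1\cdots T_tD_t$ with $t\geq20$. The $T_i$ are given, but we choose the
diagonal matrices~$D_i$.

\begin{lemma}\label{lem:matrix}
Let $\mathbb F$ be a fixed number field, and let $T_1,\dots,T_t$ with $t\geq20$
be invertible $2\times2$ matrices with positive rational entries. For every
$2\times2$ matrix $M$ over $\mathbb F$, we can compute in polynomial time
diagonal matrices over $\mathbb F$ with $D_0T_1D_1\cdots T_tD_t=M$.
\end{lemma}

\begin{proof}
Up to diagonal scalings, each $T_i$ has the form
$\left(\begin{smallmatrix}1&1\\1&\gamma\end{smallmatrix}\right)$ with $\gamma>0$
and $\gamma\neq1$. Two such matrices around $\mathrm{diag}(1,\lambda)$ give
\[
  \begin{pmatrix}1+\lambda&1+\lambda\gamma'\\
  1+\lambda\gamma&1+\lambda\gamma\gamma'\end{pmatrix}.
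\]
The maximum of $1,\gamma,\gamma',\gamma\gamma'$ is attained once, so some
$\lambda$ makes exactly one entry zero. Diagonal scalings then give all matrices
with this zero pattern.

Five consecutive matrices therefore realize all products $S_1TS_2$, where $T$ is
the middle matrix and each $S_i$ has exactly one zero, in a prescribed place. We
claim that this includes every invertible $M$ without zero entries. After
swapping rows and columns, $S_1$ is lower triangular and $S_2$ is upper
triangular. Write $M=ADB$ and $T=A'D'B'$, with $A,A'$ lower unitriangular, $B,B'$
upper unitriangular, and $D,D'$ diagonal. For $E=\mathrm{diag}(1,e)$ with
$e\neq0$, the matrices
\[
  S_1=AE(A')^{-1},\qquad S_2=(B')^{-1}(D')^{-1}E^{-1}DB
\]
satisfy $S_1TS_2=M$. As $A'$ and $B'$ are not diagonal, the off-diagonal entry of
each $S_i$ vanishes for at most one value of~$e$. This proves the claim.

Every invertible matrix is a product of two invertible matrices without zeros, so
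ten of the $T_i$ realize it. Every matrix is a diagonal matrix between two
invertible ones, so twenty suffice. We compensate for the remaining $T_i$ by
multiplying the target by the inverse of their product.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dnf}]
Apply Lemmas~\ref{lem:extract} and~\ref{lem:network}. Up to invertible complex
linear maps on its three arguments, an indecomposable function of three bits is
either $\mathrm{EQ}$, which tests that the bits are equal, or $\mathrm{ONE}$,
which tests that exactly one bit is~$1$~\cite{DVC00}. For an integer-valued
function, the maps can be taken algebraic. As there are finitely many possible
$J_K$, all these maps lie in a fixed number field $\mathbb F=\mathbb Q(\theta)$,
with $\theta\neq0$. By Lemma~\ref{lem:matrix}, we can thus treat each vertex of
$G$ as carrying $\mathrm{EQ}$ or $\mathrm{ONE}$, and place any matrix on each
edge.

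Consider the triangle replacing a vertex of~$G_0$. If one of its vertices carries
$\mathrm{EQ}$, put the all-ones matrix on the opposite edge and the identity on
the other two. The two other vertices then act as invertible $2\times2$ matrices.
If all three vertices carry $\mathrm{ONE}$, put the identity on all three edges.
The triangle then tests that its outer bits have odd parity, which is the
function $\frac12\big((1,1)^{\otimes3}-(1,-1)^{\otimes3}\big)$. In both cases,
the triangle computes $\mathrm{EQ}$ up to invertible maps on its arguments. On
each edge of $G_0$, we undo these maps and place
$\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$. Then $Z(\psi)$ is
the number of vertex covers of~$G_0$.

The switch weights need not be positive rationals, so we interpolate. Let $p$ be
the minimal polynomial of~$\theta$. Replace each switch weight $g(\theta)$, where
$g\in\mathbb Q[z]$ has degree less than that of~$p$, by
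$g(z)+(1-g(0))\,p(z)/p(0)$. Then $Z(\psi)$ becomes a rational polynomial in $z$
of degree $O(|\phi|)$. All switch weights equal $1$ at $z=0$, so they are
positive for sufficiently small rationals $z$ of polynomial bit length. We
recover the polynomial from oracle calls at such points and evaluate it
at~$\theta$.
\end{proof}

\subsection{A Meta-Dichotomy for Probability Evaluation}

Fix an arity-2 signature. A \emph{line instance} is a path with one binary fact
on each edge, in either direction. A \ucqneq{} $q$ with $|q|$ atoms is
\emph{intricate}~\cite[Definition~8.5]{ABS16} if every line instance with
$2|q|+2$ facts has a minimal match containing its two middle facts.

\begin{corollary}\label{cor:meta}
Let $q$ be a connected \ucqneq{} on an arity-2 signature.
\begin{itemize}
\item If $q$ is not intricate, then probability evaluation for $q$ is in
  polynomial time on some family of constructibly unbounded treewidth.
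\item If $q$ is intricate, then it is \#P-hard on every such family.
\end{itemize}
\end{corollary}

\begin{proof}
The first part follows from~\cite[Theorem~8.7]{ABS16}, which gives such a family
with OBDDs computable in polynomial time. For the second, take an instance of
large treewidth. In its Gaifman graph, find a large subdivided wall of girth more
than $2|q|+3$. Keep one fact per edge of the wall, and give all other facts
probability~$0$. The remaining instance has degree at most~$3$, so its lineage is
$\Delta$-bounded for a constant~$\Delta$.

Any two incident edges are the middle facts of a line subinstance with $2|q|+2$
facts, so they share a minimal match. The graph of the lineage thus contains the
line graph of the subdivided wall, and Theorem~\ref{thm:dnf} applies.
\end{proof}

\section{Self-Join-Free Queries on Arbitrary Families}\label{sec:sjf}

We now drop the bound on the degree. The second part of Theorem~\ref{thm:main}
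follows from the next result, applied to a wall~$G$, and from
Theorem~\ref{thm:dnf}. Larger blow-ups contain smaller ones as subinstances, so
one value of $c$ suffices.

\begin{theorem}\label{thm:restrict}
For every self-join-free CQ $q$, there are constants $c,d$ and a randomized
algorithm with the following behavior. Its input is a connected graph $G$ with
$n\geq2$ vertices and maximal degree at most~$3$, and an instance $I$ with
$\tw_q(I)\geq n^d$. It computes a subdivision $H$ of $G$ and a restriction of the
lineage of $q$ on $I^{(c)}$ that equals $\bigvee_{vw\in E(H)}(v\land w)$, up to
renaming variables.
\end{theorem}

To realize an edge of $H$, we take a match and fix all but two of its facts
to~$1$. The difficulty is that the fixed facts of different matches can combine
into new matches. We first choose the matches along shortest paths. We then show
that no harmful combination occurs if they are glued together as little as
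possible. Last, we fold this glued instance into a bounded blow-up.

Let $q$ have $k$ atoms and $m$ variables. Let $G_q$ be the graph joining the
variables that share an atom, and let $N(C)$ be the set of neighbors of $C$
outside $C$ in this graph. Two sets of variables \emph{touch} if they intersect
or are adjacent. We repeatedly use the following \emph{exchange property}. If two
matches agree on a set $Y$ of variables and $C$ is a component of $G_q-Y$, then
following one match on $C$ and the other elsewhere gives a match.

We work in $U=U_q(I)$, since $U^{(c)}$ and $I^{(c)}$ have the same lineage. Facts
in no match share no element with other facts of~$U$, and we discard them. Each
remaining fact $f$ corresponds to one atom, and assigns values to the set $V(f)$
of variables of this atom.

\subsection{Wires}

Let $B\subseteq\dom(U)$. A \emph{$B$-link} between distinct facts $f$ and $g$ is
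a match $\mu$ containing both, together with a path $x_1,\dots,x_\ell$ in $G_q$
from $V(f)$ to $V(g)$ such that $\mu(x_j)\in B$ for all~$j$. We call this path
the \emph{spine}, and allow $\ell=1$. We always shorten it so that only $x_1$
lies in $V(f)$ and only $x_\ell$ lies in~$V(g)$.

Let $\Lambda_B$ be the graph of $B$-links. By the definition of~$U$, the facts
containing an element of $B$ are connected in $\Lambda_B$. Hence, if $B$ is
connected in the Gaifman graph of~$U$, all facts meeting $B$ are connected
in~$\Lambda_B$.

Let $C(g,f)$ be the component of $G_q-V(g)$ containing $V(f)\setminus V(g)$, or
the empty set if $V(f)\subseteq V(g)$. An edge $fg$ of $\Lambda_B$ is
\emph{tight} if $C(f,g)$ and $C(g,f)$ touch. Two observations hold for any link
from $f$ to~$g$.
\begin{enumerate}
\item[(O1)] Let $C=C(g,f)$. Then $V(f)$ and the spine lie in $C\cup V(g)$. If
  $C\neq\emptyset$, they lie in $C\cup N(C)$, and the spine ends in $N(C)$.
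  Indeed, $V(f)$ is a clique, and the spine avoids $V(g)$ until its last
  variable.
\item[(O2)] Suppose that $fg$ is not tight, and let $Y=V(f)\cap V(g)$. Then each
  of $C(f,g)$ and $C(g,f)$ is empty or a component of $G_q-Y$, and the spine is a
  single variable of~$Y$. Indeed, $N(C(f,g))\subseteq V(f)$ while
  $V(f)\setminus Y\subseteq C(g,f)$, and symmetrically. A longer spine would have
  $x_1\in C(g,f)$ and $x_2\in C(f,g)$.
\end{enumerate}

\begin{lemma}\label{lem:wire}
Let $f_0,\dots,f_t$ be a shortest path in $\Lambda_B$, with $t\geq1$.
\begin{enumerate}
\item[(a)] For $0<i<t$, we have $C(f_i,f_{i-1})=C(f_i,f_{i+1})\neq\emptyset$.
\item[(b)] Every edge other than the first and last is tight.
\item[(c)] If $t\geq2$ and $f_0f_1$ is not tight, then replacing $f_1$ by any
  fact of the same relation that agrees with $f_0$ on $V(f_0)\cap V(f_1)$ gives
  another shortest path.
\item[(d)] If $f_0$ and $f_t$ share no element of $B$, then some edge is tight.
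\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise the two sets are disjoint. The links for $f_{i-1}f_i$ and
$f_if_{i+1}$ agree on $V(f_i)$. By exchange and (O1), some match contains
$f_{i-1}$ and $f_{i+1}$ and preserves the values on both spines. The spines end
in the clique $V(f_i)$, so they combine into a link between $f_{i-1}$
and~$f_{i+1}$. This contradicts minimality.

(b) Suppose that such an edge $f_if_{i+1}$ is not tight, and let
$Y=V(f_i)\cap V(f_{i+1})$. By (a) and (O2), $C(f_i,f_{i-1})$ and
$C(f_{i+1},f_{i+2})$ are distinct components of $G_q-Y$. The links for
$f_{i-1}f_i$ and $f_{i+1}f_{i+2}$ agree on~$Y$. By exchange and (O1), some match
contains $f_{i-1}$ and $f_{i+2}$ and preserves both spines. These end in the
clique~$Y$, so $f_{i-1}$ and $f_{i+2}$ are linked, a contradiction.

(c) Let $Y=V(f_0)\cap V(f_1)$ and $C=C(f_1,f_0)=C(f_1,f_2)$. By (O1) and (O2),
the sets $V(f_0)$, $V(f_2)$ and the two spines leading to $f_1$ lie in $C\cup Y$.
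Also $V(f_1)\subseteq C'\cup Y$, where $C'=C(f_0,f_1)$ is empty or another
component of $G_q-Y$. In both links, exchange the values on $C'$ for those of a
match containing the new fact. This links the new fact to $f_0$ and to~$f_2$.

(d) For $t\geq3$, use (b). Otherwise, suppose that no edge is tight. By (O2), the
spine of $f_0f_1$ is one variable $x\in V(f_0)\cap V(f_1)$. If $t=2$, then $x$
lies in $N(C(f_1,f_0))=N(C(f_1,f_2))\subseteq V(f_1)\cap V(f_2)$. In both cases,
the value of $x$ is an element of $B$ shared by $f_0$ and~$f_t$.
\end{proof}

By Theorem~\ref{thm:grid}, we find an $h\times h$ grid minor in the Gaifman graph
of~$U$, where $h$ is as large a power of $n$ as we wish. Let $B_i$ be the union
of the branch sets in row $i$ and column~$i$. The sets $B_1,\dots,B_h$ are
connected and pairwise intersecting, and each element lies in at most two of
them. Choose a fact $g_i$ meeting each~$B_i$. For all but $2rh$ pairs $i<j$, the
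fact $g_i$ misses $B_j$ and $g_j$ misses~$B_i$.

For each such pair, take a shortest path from $g_i$ to $g_j$ in
$\Lambda_{B_i\cup B_j}$. By Lemma~\ref{lem:wire}(d), it has a tight edge. If its
first edge is not tight, replace its second fact by the least fact allowed by
Lemma~\ref{lem:wire}(c), in a fixed order. Do the same at the other end, and then
remove the edges that are not tight. What remains is a \emph{wire}~$P$, and we
write $B_P=B_i\cup B_j$. A wire is an induced path of $\Lambda_{B_P}$ with at
least one edge, and all its edges are tight.

The end $f$ of $P$ on the side of $i$ is one of at most $k+1$ facts determined
by~$i$. Let $f'$ be its neighbor on~$P$, and call $(i,f,C(f,f'))$ a
\emph{junction}. There are at most $\kappa=(k+1)m$ junctions for each~$i$. Keep
only the wires for which $\bigcap_{f\in P}V(f)$ takes its most frequent
value~$Y_0$. They form the edges of a simple graph on at most $\kappa h$
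junctions, with $\Omega(h^2)$ edges.

This graph has a subgraph of minimal degree $\Omega(h)$. By inclusion--exclusion,
any set of sufficiently large constant size in this subgraph contains two
vertices with $\Omega(h)$ common neighbors. The usual proof of Ramsey's theorem
then finds, in polynomial time, $h^{\Omega(1)}$ vertices that pairwise have
$\Omega(h)$ common neighbors. Subdivide each edge of $G$ a total of $3m$ times,
place the resulting vertices on these junctions, and join them greedily through
distinct common neighbors. We obtain a subdivision of $G$ made of wires, in which
every cycle has more than $3m$ wires. Discard all other wires.

Let $H$ be the subdivision of $G$ obtained by expanding each wire into its path.
Each vertex $v$ of $H$ has a fact $f_v$; vertices on different wires may have the
same fact. Each edge $e$ has a link $\mu_e$. Write $V_v=V(f_v)$. By
Lemma~\ref{lem:wire}(a) and the definition of junctions, the set
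$C_v=C(f_v,f_w)$ is the same for all neighbors $w$ of~$v$. It is connected, and
for every edge~$vw$,
\begin{equation}\label{eq:tight}
  C_v\cap V_v=\emptyset,\qquad C_v\cap V_w\neq\emptyset,\qquad
  C_v\text{ touches }C_w.
\end{equation}
Finally, each element of $U$ lies in $B_P$ for at most $6\kappa$ wires~$P$.

\subsection{Gluing the Matches}

We build an instance $F$ from one copy of $q$ per edge $e$ of~$H$, with an
element $(x,e)$ for each variable~$x$. We identify $(x,e)$ and $(x,e')$ whenever
$e$ and $e'$ share a vertex $v$ with $x\in V_v$. Then $\pi(x,e)=\mu_e(x)$ defines
a homomorphism $\pi$ from $F$ to~$U$.

The \emph{support} of an element is the set of edges whose copies contain it. An
edge \emph{carries} the facts of its copy, and a wire carries those of its edges.
The edges at $v$ all carry the same copy of the atom of~$f_v$, which we call the
\emph{port}~$p_v$.

For $x\in Y_0$, all elements $(x,e)$ are identified. For $x\notin Y_0$, every
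wire has a vertex $v$ with $x\notin V_v$. So the support of $(x,e)$ extends
through at most one junction, and lies in at most three wires. The supports of up
to $m$ such elements therefore form a forest.

\begin{lemma}\label{lem:free}
The following hold in $F$.
\begin{enumerate}
\item[(a)] The port $p_v$ is carried only by the edges incident to~$v$.
\item[(b)] For every match $\nu$, there is an edge $e=vw$ such that $\nu$
  contains $p_v$ and $p_w$, and $e$ carries $\nu(A)$ for every atom $A$ meeting
  both $C_v$ and~$C_w$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By~\eqref{eq:tight}, $V_v\setminus Y_0$ is nonempty. The supports of the
corresponding elements of $p_v$ together form a tree. Suppose that an edge $e$
not incident to $v$ carries $p_v$, and let $u$ be the neighbor of $v$ toward $e$
in this tree. Each of these supports contains $e$, so its chain of
identifications passes through~$u$. Hence $V_v\subseteq V_u$,
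contradicting~\eqref{eq:tight}.

(b) The set $D=\bigcup_vC_v$ is connected by~\eqref{eq:tight}, and avoids~$Y_0$.
As $q$ is self-join-free, $\nu(x)$ is a copy of~$x$; let $S_x$ be its support.
Adjacent variables have intersecting supports, so $S=\bigcup_{x\in D}S_x$ is a
tree.

A vertex $v$ of $S$ partitions the edges of $S$ into branches, one for each edge
of $S$ at~$v$. For $x\in C_v$ we have $x\notin V_v$, so $S_x$ lies in a single
branch. Since $C_v$ is connected, the branch is the same for all such~$x$. We say
that $v$ \emph{points} to this branch. A tree has more vertices than edges, so
there is an edge $e=vw$ whose endpoints point toward each other.

If an atom $A$ meets both $C_v$ and $C_w$, any edge carrying $\nu(A)$ lies in
both chosen branches, and thus equals~$e$. Next, every neighbor $u$ of $v$ in $S$
points toward~$v$. Otherwise, the branches chosen by $u$ and $v$ would have no
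common edge, although $C_u$ and $C_v$ touch. The atom of $f_v$ meets $C_u$ for
every such~$u$. So an edge carrying its image must be incident to~$v$, and this
image is~$p_v$. The same argument applies to~$w$.
\end{proof}

\subsection{Folding into a Blow-Up}

The instance $F$ may contain unboundedly many copies of one element of~$U$. We
merge them with the construction behind restricted dualities~\cite{NOM08}. We use
the following result of that work: for fixed $t$ and~$m$, a graph containing no
subdivision of $K_t$ can be colored in polynomial time, with a bounded number of
colors, so that any $m$ colors induce a graph of bounded tree-depth.

\begin{lemma}[after \cite{NOM08}]\label{lem:fold}
For a fixed signature and fixed $t,m$, there is a constant $c$ with the following
property. Given an instance $F'$ whose Gaifman graph contains no subdivision
of~$K_t$, we can compute in polynomial time a map $\tau\colon\dom(F')\to[c]$ such
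that every subinstance of $\tau(F')$ with at most $m$ elements has a homomorphism
to~$F'$.
\end{lemma}

\begin{proof}
Let $\chi$ be the coloring above. For a set $Q$ of at most $m$ colors, the
structure induced on $\chi^{-1}(Q)$ has an elimination forest of bounded height,
found by depth-first search. Working bottom-up, merge sibling subtrees that are
isomorphic over their ancestors. This gives a homomorphism $\eta_Q$ from this
structure to a substructure of bounded size. Let $\tau(a)$ record $\chi(a)$ and
all values $\eta_Q(a)$ with $\chi(a)\in Q$. A subinstance of $\tau(F')$ with at
most $m$ elements has its colors in some~$Q$, and projecting to the
coordinate~$Q$ maps it to~$F'$.
\end{proof}

The lemma applies to $F$ with $t=4m+2$. To see this, order the elements as
follows: first those for $Y_0$, then the other elements of ports at junctions,
then the rest, wire by wire, by the first edge of their support. We can separate
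any element $a$ from all earlier ones by deleting at most $4m$ elements other
than~$a$:
\begin{itemize}
\item In the first case, delete the elements for $Y_0$.
\item In the second, delete the elements of the ports at the junction of $a$ and
  at the adjacent junctions.
\item In the third, delete the elements of the first copy of $q$ containing $a$,
  and those of the port at the far end of the wire.
\end{itemize}
In a subdivision of $K_{4m+2}$, the last branch vertex could not be separated in
this way.

Folding alone could join ports that are far apart in~$H$. We prevent this with
labels that track the spines. For each element $u$ of~$U$, number the wires $P$
with $u\in B_P$ by distinct values $n_u(P)\in[6\kappa]$, and put $n_u(P)=0$ for
the other wires. The \emph{label} of a fact $R(a_1,\dots,a_s)$ of $F$ records
whether it is a port, and the set of vectors
\[
  \big(n_{\pi(a_1)}(P),\dots,n_{\pi(a_s)}(P)\big)
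\]
over the wires $P$ carrying it. There are boundedly many labels. We make them
part of the relation names and apply Lemma~\ref{lem:fold}, obtaining $\tau$ and a
constant $c$ that depends only on~$q$. Let $J\subseteq U^{(c)}$ be the unlabeled
image of $F$ under $a\mapsto(\pi(a),\tau(a))$.

\begin{proof}[Proof of Theorem~\ref{thm:restrict}]
Facts of $F$ with the same image in $J$ have the same label. Otherwise,
Lemma~\ref{lem:fold} would give a fact of $F$ with two labels. In particular, no
port is merged with a fact that is not a port.

The ports of distinct vertices also have distinct images. Suppose that $p_v$ and
$p_{v'}$ have the same image, so that $f_v=f_{v'}$. Let $P$ be a wire
through~$v$. The fact $f_v$ contains an element $u\in B_P$, given by the end of a
spine. As the labels agree, $p_{v'}$ is carried by a wire with number $n_u(P)$
at~$u$, which must be~$P$. By Lemma~\ref{lem:free}(a), $v'$ lies on~$P$. The
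facts of a wire are distinct, so $v'=v$.

Now set the facts outside $J$ to~$0$, keep the images of the ports as variables,
and set the other facts of $J$ to~$1$. By Lemma~\ref{lem:free}(a), the copy of
$q$ on an edge $vw$ gives the term $v\land w$. It remains to show that every
match $\mu$ in $J$ contains the ports of two adjacent vertices.

For each atom $A$, choose a fact $\hat A$ of $F$ with image $\mu(A)$. By
Lemma~\ref{lem:fold}, there is a match $\nu$ in $F$ such that $\nu(A)$ has the
label of $\hat A$ for every~$A$. Let $e=vw$ be the edge given by
Lemma~\ref{lem:free}(b) for~$\nu$. Let $P$ be its wire, and let
$x_1,\dots,x_\ell$ be its spine from $V_v$ to~$V_w$.

Let $A_0$ and $A_\ell$ be the atoms of $f_v$ and~$f_w$. For $0<j<\ell$, let $A_j$
be an atom containing $x_j$ and $x_{j+1}$. As $x_j\in C_w$ and $x_{j+1}\in C_v$,
the edge $e$ carries all of $\nu(A_0),\dots,\nu(A_\ell)$. Let $n_j\neq0$ be the
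number of $P$ at the element $\mu_e(x_j)$, and let $u_j$ be the projection of
$\mu(x_j)$ to~$U$.

By equality of labels, $\hat A_j$ is carried by a wire $P_j$ that has number
$n_j$ at $u_j$ if $j>0$, and number $n_{j+1}$ at $u_{j+1}$ if $j<\ell$. Thus
$P_{j-1}$ and $P_j$ have the same nonzero number at~$u_j$. All the $P_j$ are
therefore one wire~$P'$, and all the $u_j$ lie in $B_{P'}$.

The labels also show that $\hat A_0$ and $\hat A_\ell$ are ports. By
Lemma~\ref{lem:free}(a), they are the ports of vertices $v'$ and $w'$ of~$P'$.
The projection of $\mu$ to $U$, with the spine $x_1,\dots,x_\ell$, is a
$B_{P'}$-link between the distinct facts $f_{v'}$ and~$f_{w'}$. Since $P'$ is an
induced path of $\Lambda_{B_{P'}}$, the vertices $v'$ and $w'$ are adjacent.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\paragraph*{Necessity of the blow-up}
Without copies, the absence of a single fact can disconnect a lineage of large
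treewidth, and an algorithm can exploit this. Our example has the shape of the
graphs of Pohoata~\cite{Poh14}.

\begin{proposition}\label{prp:needed}
The query $q=\exists xyz\,R(x)\land S(x,y)\land T(y,z)\land W(z)$ has
polynomial-time probability evaluation on a family of constructibly
unbounded~$\tw_q$.
\end{proposition}

\begin{proof}
Let $I_n$ contain, for all $i,j\in[n]$ and $j'\in\{j,j+1\}$, the facts $R(a_j)$,
$S(a_j,u_{ij})$, $T(u_{ij},v_{ij'})$ and $W(v_{ij'})$. The facts at each element
are connected through matches, so $U_q(I_n)$ is isomorphic to~$I_n$. Row $i$ is
the path $v_{i1},u_{i1},v_{i2},\dots$, and it is adjacent to every~$a_j$. This
gives a $K_{n,n}$ minor, so $\tw_q(I_n)\geq n$.

Condition on the set of columns $j$ for which $R(a_j)$ is present. Matches in
different maximal intervals of this set use disjoint facts. Within an interval,
the rows are independent and each has bounded treewidth. So we can compute, for
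each of the $O(n^2)$ intervals, the probability that it contains no match.
Dynamic programming on the last absent column then sums over all sets of columns.
\end{proof}

\section{Connection to Safe Queries and Treelike Instances}\label{sec:safe}

We finish by showing that bounded $q$-treewidth includes both classical
conditions. An \emph{unfolding} of $I$ is an instance with a homomorphism to $I$
that is bijective on facts~\cite{ABS16}. In particular, $I$ is an unfolding of
itself. The $q$-unfolding is optimal up to a polynomial:

\begin{proposition}
Let $q$ be a self-join-free CQ with $m$ variables. For every unfolding $I'$ of
$I$ with the same lineage, we have $\tw_q(I)=O((\tw(I')+1)^m)$.
\end{proposition}

\begin{proof}
The two instances have the same matches, hence the same $q$-unfolding~$U$. A
partition of the facts into two sides \emph{shares} an element if it occurs on
both sides. We use the standard relation between treewidth and
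branchwidth~\cite{RS91}. There is a subcubic tree with the facts as leaves, each
edge of which defines a partition sharing at most $b=\tw(I')+1$ elements of~$I'$.
Conversely, if these partitions share at most $b'$ elements of~$U$, then
$\tw(U)\leq2b'+r$.

Fix one such partition. A shared element of $U$ is witnessed by a match and a
variable $x$ occurring in facts of this match on both sides. Record $x$, the side
of each atom, and the values in $I'$ of the variables occurring on both sides.
There are $O(b^m)$ possible records. If two witnesses have the same record, the
first side of one and the second side of the other form a match. They therefore
witness the same element of~$U$, and we can take $b'=O(b^m)$.
\end{proof}

A CQ is \emph{hierarchical} if, for any two variables, the sets of atoms
containing them are disjoint or nested. These are the safe self-join-free
CQs~\cite{DS07}. The first part of the next statement is the analogue for
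$U_q(I)$ of~\cite[Theorem~9.7]{ABS16}.

\begin{proposition}
Let $q$ be a self-join-free CQ. If $q$ is hierarchical, then $\tw_q$ is bounded
on the family of all instances. Otherwise, it is constructibly unbounded on this
family.
\end{proposition}

\begin{proof}
The variables of a hierarchical query form a forest in which the variables of
each atom are a path from a root. Two facts joined on $x$ by a match are also
joined on all ancestors of~$x$. So an element of $U_q(I)$ for $x$ determines the
elements for these ancestors in every fact containing it. This gives an
elimination forest of bounded height. Facts in no match form separate components.

Otherwise, there are variables $x,y$ and three atoms containing respectively $x$
but not~$y$, both, and $y$ but not~$x$. Take the images of $q$ under the maps
that send $(x,y)$ to an edge of $K_{n,n}$ and all other variables to one fixed
element. Maps with the same value of $x$ share the image of the first atom, and
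likewise for $y$ and the third atom. So the Gaifman graph of the $q$-unfolding
contains~$K_{n,n}$.
\end{proof}

The family of all instances is closed under blow-ups. On this family,
Theorem~\ref{thm:main} thus specializes to the dichotomy of~\cite{DS07} for
self-join-free CQs, up to the use of randomized reductions.

\section{Conclusion}

For self-join-free CQs, the treewidth of the $q$-unfolding gives the joint
tractability condition sought in~\cite{ABS16}. Under constructibility, it is also
necessary for tractability to survive constant blow-ups. For connected
\ucqneq{} queries on bounded-degree instances, the treewidth of the lineage plays
the same role without blow-ups.

Two cases remain open. The first is to allow self-joins on instances of unbounded
degree. Some safe queries have lineages with no bounded-treewidth
circuits~\cite{BS17}, so a criterion for them must combine unfolding with
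inclusion--exclusion. The second is to classify families of unbounded degree
without blowing them up. By Proposition~\ref{prp:needed}, this requires a measure
that accounts for the separations created by absent facts.

\begin{thebibliography}{99}\small
\bibitem{ABS15} A.~Amarilli, P.~Bourhis, and P.~Senellart. Provenance circuits
for trees and treelike instances. In \emph{ICALP}, 2015.
\bibitem{ABS16} A.~Amarilli, P.~Bourhis, and P.~Senellart. Tractable lineages on
treelike instances: Limits and extensions. In \emph{PODS}, 2016.
arXiv:1604.02761.
\bibitem{ACMS20} A.~Amarilli, F.~Capelli, M.~Monet, and P.~Senellart. Connecting
knowledge compilation classes and width parameters. \emph{Theory Comput. Syst.},
2020. arXiv:1811.02944.
\bibitem{AMM16} A.~Amarilli, S.~Maniu, and M.~Monet. Challenges for efficient
query evaluation on structured probabilistic data. In \emph{SUM}, 2016.
arXiv:1607.05538.
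\bibitem{AM22} A.~Amarilli and M.~Monet. Weighted counting of matchings in
unbounded-treewidth graph families. In \emph{MFCS}, 2022. arXiv:2205.00851.
\bibitem{BS17} S.~Bova and S.~Szeider. Circuit treewidth, sentential decision,
and query compilation. In \emph{PODS}, 2017. arXiv:1701.04626.
\bibitem{CLX11} J.-Y. Cai, P.~Lu, and M.~Xia. Dichotomy for Holant$^*$ problems
of Boolean domain. In \emph{SODA}, 2011.
\bibitem{CC16} C.~Chekuri and J.~Chuzhoy. Polynomial bounds for the grid-minor
theorem. \emph{J. ACM}, 63(5), 2016.
\bibitem{DS07} N.~Dalvi and D.~Suciu. Efficient query evaluation on probabilistic
databases. \emph{VLDB J.}, 16(4), 2007.
\bibitem{DS12} N.~Dalvi and D.~Suciu. The dichotomy of probabilistic inference
for unions of conjunctive queries. \emph{J. ACM}, 59(6), 2012.
\bibitem{DVC00} W.~D\"ur, G.~Vidal, and J.~I. Cirac. Three qubits can be
entangled in two inequivalent ways. \emph{Phys. Rev. A}, 62, 2000.
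\bibitem{JS13} A.~Jha and D.~Suciu. Knowledge compilation meets database theory:
Compiling queries to decision diagrams. \emph{Theory Comput. Syst.}, 52(3), 2013.
\bibitem{Kor23} T.~Korhonen. Grid induced minor theorem for graphs of small
degree. \emph{J. Combin. Theory Ser. B}, 160, 2023.
\bibitem{NOM08} J.~Ne\v{s}et\v{r}il and P.~Ossona de Mendez. Grad and classes
with bounded expansion I--III. \emph{European J. Combin.}, 29, 2008.
\bibitem{Poh14} A.~C. Pohoata. \emph{Unavoidable induced subgraphs of large
graphs}. Senior thesis, Princeton University, 2014.
\bibitem{RS91} N.~Robertson and P.~D. Seymour. Graph minors X: Obstructions to
tree-decomposition. \emph{J. Combin. Theory Ser. B}, 52(2), 1991.
\bibitem{RPT11} S.~Roy, V.~Perduca, and V.~Tannen. Faster query answering in
probabilistic databases using read-once functions. In \emph{ICDT}, 2011.
\bibitem{SDG10} P.~Sen, A.~Deshpande, and L.~Getoor. Read-once functions and
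query evaluation in probabilistic databases. \emph{PVLDB}, 3(1), 2010.
\bibitem{SV10} A.~Shpilka and I.~Volkovich. On the relation between polynomial
identity testing and finding variable disjoint factors. In \emph{ICALP}, 2010.
\bibitem{XZZ07} M.~Xia, P.~Zhang, and W.~Zhao. Computational complexity of
counting problems on 3-regular planar graphs. \emph{Theor. Comput. Sci.}, 384(1),
2007.
\end{thebibliography}

\end{document}
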